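# Sharp Label Complexity of AUC-Guided Graph Learning on Product Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** AUC-spec is a graph-based method for semi-supervised learning (SSL) that trades smoothness on a graph against the Area Under the ROC Curve (AUC) of the labeled points. Katz and Jaffe analyzed it on product manifolds whose classes are separated by the $K$-th Laplacian eigenvector. Their guarantee uses order $K^2\log n$ labels among $n$ points, and it applies only after the objective is truncated to the first $K$ eigenvectors. For this truncated objective, we show that order $K$ labels are necessary and sufficient, and we find the exact limit of the inner product that their theorem bounds. We then remove the truncation. With $m$ labels, $n\to\infty$, balanced classes and a calibrated trade-off parameter, the global minimizer of the full objective has expected classification error $O((K/m)^{\min\{1/2,\,2/d\}})$ in dimension $d$, with an extra square root of a logarithm when $d=4$. On boxes this rate is exact in every dimension. On a rectangle, Poisson learning needs $\Omega(K^4)$ labels for an accuracy that AUC-spec reaches with $O(K)$.

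## 1 Introduction

Graph-based SSL uses unlabeled points to learn the geometry of a dataset, so that a few labels can determine the rest. A basic question about any such method is how many labels it needs when unlabeled points are plentiful.

Belkin and Niyogi [2] fit the labels with a prescribed number of Laplacian eigenvectors. Label Propagation [3] and label spreading [4] diffuse them over the whole graph. Nadler, Srebro and Zhou [5] showed that Label Propagation degenerates in dimension two or more when the labels are fixed and the graph grows. Poisson learning [6] avoids this by treating the labels as sources.

Katz and Jaffe [1] proposed AUC-spec, which rewards a smooth vector for ranking positive points above negative ones. In a product-manifold model, they showed that order $K^2\log n$ labels give a nontrivial correlation with the separating eigenvector $\mathbf v_K$. Their theorem restricts the search to the span of $\mathbf v_1,\dots,\mathbf v_K$, and it has no accompanying lower bound on the number of labels.

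Our contributions are as follows. (i) For the truncated problem, we reduce the number of labels to $O(K)$, prove a matching lower bound, and compute the limiting correlation for every value of the trade-off parameter. (ii) For the full problem, we certify a global minimizer and show that $O(K)$ labels suffice for any fixed accuracy in every dimension, without knowledge of $K$. (iii) We show that the resulting error rate is exact on boxes. (iv) We prove a polynomial separation from Poisson learning.

### 1.1 Related work: guarantees for graph-based SSL

Sample sizes linear in the number of features are familiar from regression on Laplacian eigenvectors [8] and from correlation estimators for halfspaces [9]. Our concentration step for the truncated problem is of this standard kind. The full problem involves all $n$ eigenvectors and needs a different argument. The stability bounds of Johnson and Zhang [14], recently applied by Oberman [15], allow all eigenvectors. However, they depend on the trace of a Laplacian resolvent, which diverges with $n$ in our model.

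The fact that a norm constraint leads to a shifted Laplacian system appears in [10, 11], and [12] studies related orthogonality constraints. Our optimality certificate adapts the Lagrangian argument for trust-region problems [13] to a non-quadratic objective.

The closest analysis with finitely many labels is by Bungert et al. [7], who prove a continuum limit for Poisson learning. We borrow their idea of smoothing point sources with the heat kernel at a small cost in $\ell_1$. Their rates measure the distance to the continuum solution, while ours measure classification error as a function of the number of labels. For the spectra of product manifolds in data analysis, see [19].

### 1.2 Problem setting and preliminaries

Consider a connected weighted graph on points $\mathbf x_1,\dots,\mathbf x_n$ with unnormalized Laplacian $L$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $\mathbf v_k$. Let $\mathcal V^M$ be the span of the first $M$ eigenvectors and $P_M$ the projection onto it.

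The labels are $y_i\in\{\pm1\}$, and each class has at least $pn$ nodes. The labeled sets $\mathcal P$ and $\mathcal N$ have $m/2$ nodes each, drawn uniformly without replacement, independently from the two classes. Put $\mathcal L=\mathcal P\cup\mathcal N$. Probabilities refer to this draw. We write $\mathrm{err}(\mathbf v)$ for the fraction of unlabeled nodes with $y_iv_i\le0$.

We use two standard inequalities. The Paley–Zygmund inequality states that $\Pr(Y\ge t\,\mathbb EY)\ge(1-t)^2(\mathbb EY)^2/\mathbb EY^2$ for $Y\ge0$ and $0<t<1$. Hoeffding's comparison [18, Theorem 4] states that a convex function of a sample sum has no larger expectation without replacement than with replacement.

## 2 AUC-spec and its existing guarantee

**The objective.** For $\gamma>0$ and $\sigma(z)=1/(1+e^{-z})$, let

$$
J(\mathbf v)=\mathbf v^TL\mathbf v-\gamma A(\mathbf v),\qquad A(\mathbf v)=\frac4{m^2}\sum_{i\in\mathcal P,\,j\in\mathcal N}\sigma(v_i-v_j).
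$$

Denote by $\hat{\mathbf v}^{(M)}$ any minimizer of $J$ over unit vectors in $\mathcal V^M$. The *truncated* problem has $M=K$, and the *full* problem has $M=n$.

**The bound of Katz and Jaffe.** In the model of [1], the labels are a threshold of $\mathbf v_K$, and the entries of earlier eigenvectors are independent of those of $\mathbf v_K$. They also assume

$$
|(\mathbf v_k)_i|\le B/\sqrt n\qquad\text{for all } i \text{ and all } k\le K. \tag{1}
$$

Let $\Delta(\mathbf v)=\frac2m\sum_{i\in\mathcal L}y_iv_i$. With order $K^2\log n$ labels, their Theorem 4.2 states that, with probability tending to one,

$$
|\mathbf v_K^T\hat{\mathbf v}^{(K)}|\ge4\kappa-\frac{4\lambda_K}{\gamma\Delta(\mathbf v_K)}-o(1). \tag{2}
$$

Here $\kappa=(A(\mathbf v_K)-\frac12)/\Delta(\mathbf v_K)\le\frac14$, and we read their remainder as a vanishing term.

**Limitations, an illustrative example.** Sample the rectangle $[-1,1]\times[0,\ell]$, $\ell\ge2$, and label each point by the sign of its first coordinate. Up to scaling and rotation, this is the example in [1], and $K=1+\lceil\ell/2\rceil$. The budget in (2) is quadratic in $\ell$ and grows with the unlabeled sample. Moreover, truncation at $K$ requires the index of the very eigenvector being sought. Without truncation, each label can create a spike. In analogous boxes of dimension four or more, the limiting spikes are not even square integrable.

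## 3 Method

We first describe the minimizers of $J$, and then use this description to choose $\gamma$.

### 3.1 Minimizers as weighted label spreading

Define

$$
\mathcal W=\Big\{w\in[\tfrac58,1]^{\mathcal L}:\ \sum_{i\in\mathcal P}(1-w_i)=\sum_{j\in\mathcal N}(1-w_j)\le\tfrac12\Big\},\qquad \mathbf b_w=\sum_{i\in\mathcal L}w_iy_i\mathbf e_i .
$$

**Lemma 3.1.** *If $\|\mathbf v\|\le1$, then $\nabla A(\mathbf v)=\mathbf b_{w(\mathbf v)}/(2m)$ for some $w(\mathbf v)\in\mathcal W$. Every minimizer $\hat{\mathbf v}=\hat{\mathbf v}^{(M)}$ satisfies, for some $\mu\ge0$,*

$$
(L+\mu I)\hat{\mathbf v}=\frac{\gamma}{4m}P_M\mathbf b_{w(\hat{\mathbf v})}. \tag{3}
$$

*Proof.* Differentiation gives $w_i=\frac2m\sum_j\operatorname{sech}^2((v_i-v_j)/2)$, where $j$ runs over the labeled nodes of the other class. Since $|v_i-v_j|\le\sqrt2$, we have $w_i\ge\operatorname{sech}^2(1/\sqrt2)>5/8$. Every vector $\mathbf u$ satisfies

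$$
\sum_{i\in\mathcal P,\,j\in\mathcal N}(u_i-u_j)^2\le m\|\mathbf u_{\mathcal L}\|^2. \tag{4}
$$

Both sums in the definition of $\mathcal W$ equal $\frac2m\sum_{i,j}\tanh^2((v_i-v_j)/2)$, which is at most $1/2$ by (4).

Adding a constant vector leaves $J$ unchanged, and can move any point of the unit ball of $\mathcal V^M$ to the sphere. Hence $\hat{\mathbf v}$ also minimizes $J$ over that ball. The first-order condition there is (3), with $\mu\ge0$. ∎

Thus the sigmoid removes at most half a label's weight from each class, however spiked the solution is.

### 3.2 Calibrating the trade-off parameter

For the full problem we prescribe the shift $\mu>0$ and let it determine $\gamma$. Put

$$
G=(L+\mu I)^{-1},\qquad T(\mathbf v)=\frac{G\mathbf b_{w(\mathbf v)}}{\|G\mathbf b_{w(\mathbf v)}\|}.
$$

The map $T$ is continuous on the unit ball, so Brouwer's theorem gives a fixed point $\mathbf v^\mu$. Choose any such point and set

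$$
\gamma=4m/\|G\mathbf b_{w(\mathbf v^\mu)}\|. \tag{5}
$$

Although $J$ need not be convex, the global optimality of $\mathbf v^\mu$ can be checked directly. The next lemma is proved in Appendix B.

**Lemma 3.2.** *Let $Q=\frac\gamma{4m}G_{\mathcal L\mathcal L}$ and $\zeta=\max_i\sum_{j\ne i}Q_{ij}$. If $\zeta\le1/20$, then $\mathbf v^\mu$ is the unique minimizer of the full problem with parameter (5).*

**Computational complexity.** An application of $T$ costs one shifted Laplacian solve and $O(m^2)$ further operations. Our error bounds hold for every iterate of $T$, so convergence of the iteration is not needed. In particular, they hold for $T(\mathbf 0)$, which is label spreading with the unnormalized Laplacian.

## 4 Product-manifold models

All proofs for this section are in the appendices.

### 4.1 The truncated problem

Our first two theorems hold on any finite connected graph. Let $\bar\Delta(\mathbf v)=\mathbb E\Delta(\mathbf v)$ be the difference between the class means of $\mathbf v$. Suppose $\bar\Delta(\mathbf v_K)>0$, and define

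$$
D=\sqrt n\,\bar\Delta(\mathbf v_K),\qquad \eta=\Big(n\sum_{k<K}\bar\Delta(\mathbf v_k)^2\Big)^{1/2},\qquad \rho=\frac{\gamma\bar\Delta(\mathbf v_K)}{8\lambda_K}.
$$

The independence property of [1] gives $\eta=0$. Their other assumptions give $D\ge1/B$. Indeed, let $f$ be a uniformly random entry of $\sqrt n\,\mathbf v_K$, and let $\tau$ be the threshold between the classes. Then $1=\mathbb E[f(f-\tau)]\le B\,\mathbb E|f-\tau|\le BD$.

**Theorem 4.1.** *Let $0<\delta<1$, and suppose that*

$$
\varepsilon:=\frac1D\Big(\eta+\sqrt{\frac{8K}{p\delta m}}\Big)\le\frac14 .
$$

*With probability at least $1-\delta$, simultaneously for all $\gamma>0$ and all minimizers,*

$$
\left|\frac{\mathbf v_K^T\hat{\mathbf v}^{(K)}}{\min\{1,\rho\}}-1\right|\le2\varepsilon^{2/3},
\qquad\text{and}\qquad
\mathbf v_K^T\hat{\mathbf v}^{(K)}\ge1-8\varepsilon^2\quad\text{if }\rho\ge2 .
$$

*Assumption (1) is not required. If it holds, $1/p$ may be replaced by $2B^2$.*

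**Theorem 4.2.** *Assume (1), $K\ge3$ and $32B^2\le m\le pn$. There is an absolute constant $c>0$ such that, with probability at least $c/B^4$, simultaneously for all $\gamma>0$, all $M\ge K$ and all minimizers,*

$$
(\mathbf v_K^T\hat{\mathbf v}^{(M)})^2\le\Big(1+\frac{K-2}{32B^2m}\Big)^{-1}.
$$

In the model of [1], these results improve (2) in two ways.

(i) For fixed $B$, $\rho\ge2$ and $K,m$ as in Theorem 4.2, the inner product tends to one in probability if and only if $m/K\to\infty$. The order $K/m$ of its distance from one cannot be improved.

(ii) When $m/K\to\infty$, the inner product is $\min\{1,\rho\}+o(1)$. The right side of (2) is asymptotically at most $1-1/(2\rho)$, which is strictly smaller for every $\rho$. At $\rho=1$, for example, (2) gives at most $1/2$, while the true limit is $1$.

### 4.2 The full problem

The full minimizer contains spikes and higher harmonics, so we evaluate it by its classification error. We fix $m$ and let $n\to\infty$, which is the regime where Label Propagation degenerates.

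Let $\mathcal M=[-1,1]\times\mathcal M^{(2)}$ have dimension $d\ge2$, with points $\mathbf x=(\theta,\omega)$ and uniform probability measure $\nu$. Here $\mathcal M^{(2)}$ is a compact connected Riemannian manifold with smooth or empty boundary, or a finite product of such manifolds. Let $\Lambda_1\le\Lambda_2\le\cdots$ be the Neumann Laplace–Beltrami eigenvalues of $\mathcal M$. Let $K$ be the first index with $\Lambda_K=\pi^2/4$, the eigenvalue of $\sin(\pi\theta/2)$. This eigenvalue may be multiple. We make the following assumptions, after a scalar normalization of $L$.

- **(A1)** The empirical measure of the points converges weakly to $\nu$, and $y_i=y(\mathbf x_i)=\operatorname{sign}\theta_i$.
- **(A2)** For each $k$, $\lambda_k\to\Lambda_k$. Every subsequence has a further subsequence and an orthonormal eigenbasis $(\phi_k)$ of $L^2(\nu)$ for which $\sum_i((\mathbf v_k)_i-\phi_k(\mathbf x_i)/\sqrt n)^2\to0$ for each $k$.
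- **(A3)** For each $t>0$, $\sup_n\operatorname{tr}e^{-tL}<\infty$.

Assumption (A1) places the class boundary at the midpoint, as in the rectangle example. Assumption (A2) makes precise the spectral convergence assumed in [1], and (A3) controls the rest of the spectrum. Standard kernel graphs satisfy all three.

**Lemma 4.3.** *Suppose $\mathcal M$ is a convex body in $\mathbb R^d$ and the points are independent and uniform. Let the edge weights be proportional to $\exp(-\|\mathbf x_i-\mathbf x_j\|^2/\epsilon_n^2)$, with $\epsilon_n=n^{-b}$ and $0<b<1/d$. Then (A1)–(A3) hold almost surely.*

For $0<q\le1$, define

$$
\psi_d(q)=\begin{cases}\sqrt q,& d=2,3,\\ \sqrt{q\log(e/q)},& d=4,\\ q^{2/d},& d\ge5,\end{cases}
$$

and put $\psi_d(q)=1$ for $q>1$.

**Theorem 4.4.** *Assume (A1)–(A3). Fix $m$ and any $k\ge K$, take $\mu=\lambda_k$, and choose $\gamma$ by (5). With probability tending to one, $\mathbf v^\mu$ is the unique minimizer of the full problem. Moreover,*

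$$
\limsup_{n\to\infty}\ \mathbb E\,\mathrm{err}(\mathbf v^\mu)\le C\,\psi_d(k/m).
$$

*The constant $C$ depends only on $\mathcal M^{(2)}$ up to dilation. If each factor of $\mathcal M^{(2)}$ has nonnegative Ricci curvature and convex or empty boundary, then $C$ depends only on $d$.*

Dilating $\mathcal M^{(2)}$ makes $K$ arbitrarily large without changing $C$. The learner also need not know $K$. The choice $k=\lfloor qm\rfloor$ gives error at most $C\psi_d(q)$ as soon as $m\ge K/q$. Since a pair of correctly classified points from opposite classes is correctly ranked, the AUC on the unlabeled points is at least $1-(2+o(1))\,\mathrm{err}(\mathbf v^\mu)$.

No other fixed shift improves the rate obtained with $k=K$.

**Theorem 4.5.** *Assume (A1)–(A3), with $\mathcal M^{(2)}$ a box whose sides have length at least $2$. There are $c_d,C_d>0$, depending only on $d$, with the following property. If $m\ge C_dK$, then for every deterministic sequence $\mu_n\to\mu\in(0,\infty)$,*

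$$
\liminf_{n\to\infty}\ \mathbb E\,\mathrm{err}(\mathbf v^{\mu_n})\ge c_d\,\psi_d(K/m).
$$

On boxes, the number of labels beyond which the error stays below a small $\epsilon$ therefore has order $K\epsilon^{-2}$ for $d\le3$, order $K\epsilon^{-2}\log(1/\epsilon)$ for $d=4$, and order $K\epsilon^{-d/2}$ for $d\ge5$.

### 4.3 Comparison with Poisson learning

Poisson learning solves $L\mathbf u=\sum_{i\in\mathcal L}y_i\mathbf e_i$ subject to $\sum_ia_iu_i=0$. We allow any deterministic weights with $\frac1n\sum_i(a_i-1)^2\to0$. This covers the ordinary mean, and the degree weighting of [6] when the degrees are asymptotically constant in mean square.

**Proposition 4.6.** *Assume (A1)–(A3) on the rectangle of Section 2. There is an absolute constant $c>0$ such that, for every $m$,*

$$
\liminf_{n\to\infty}\ \mathbb E\,\mathrm{err}(\mathbf u)\ge c\min\{1,K^2/\sqrt m\}.
$$

Thus a small fixed error costs Poisson learning $\Omega(K^4)$ labels and AUC-spec $O(K)$. The difference comes from the shift $\mu$, which limits the amplification of sampling noise along the smoothest, irrelevant eigenvectors.

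## 5 Conclusion and Future work

In the product-manifold model, AUC-spec needs a number of labels linear in the spectral depth $K$, with or without truncation. Our lower bounds concern the specified estimators and are not minimax bounds over all learners. Like the theorem in [1], our results concern the objective $J$. They do not address the random-walk iteration used in the experiments of that paper. Other open cases for the full problem include unbalanced classes, shifts that diverge with $n$, and the verification of (A2)–(A3) for adaptive bandwidths.

## A Proofs of Theorems 4.1 and 4.2

Put $\Phi_i=\sqrt n((\mathbf v_1)_i,\dots,(\mathbf v_K)_i)$, so that $\sum_i\|\Phi_i\|^2=nK$. For a minimizer $\hat{\mathbf v}$ with weights $w$, define

$$
\boldsymbol\xi=\frac2m\sum_{i\in\mathcal L}y_i\Phi_i,\qquad \mathbf c=\frac2m\sum_{i\in\mathcal L}w_iy_i\Phi_i,\qquad \alpha_k=\mathbf v_k^T\hat{\mathbf v}.
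$$

Equation (3) gives

$$
(\lambda_k+\mu)\alpha_k=\frac{\gamma c_k}{8\sqrt n},\qquad k\le K. \tag{6}
$$

### Proof of Theorem 4.1

**Step 1: concentration.** The two class averages of $\|\Phi_i\|^2$ sum to at most $K/p$, and to at most $2B^2K$ under (1). This is our only use of $p$. It follows that $\mathbb E\|\boldsymbol\xi-\mathbb E\boldsymbol\xi\|^2\le2K/(pm)$.

Since $\sum_i(1-w_i)\le1$, we also have

$$
\|\mathbf c-\boldsymbol\xi\|\le R:=\frac2m\Big(\sum_{i\in\mathcal L}\|\Phi_i\|^2\Big)^{1/2},\qquad \mathbb ER^2\le\frac{2K}{pm}.
$$

The variable $\|\boldsymbol\xi-\mathbb E\boldsymbol\xi\|+R$ does not depend on $\gamma$, and its second moment is at most $8K/(pm)$. Also $\|\mathbb E\boldsymbol\xi-D\mathbf e_K\|=\eta$. By Markov's inequality, with probability at least $1-\delta$, every minimizer satisfies $\|\mathbf c-D\mathbf e_K\|\le\varepsilon D$. On this event,

$$
\rho':=\frac{\rho c_K}D\in[(1-\varepsilon)\rho,(1+\varepsilon)\rho],\qquad r:=\frac{(\sum_{k<K}c_k^2)^{1/2}}{c_K}\le\frac{4\varepsilon}3 .
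$$

**Step 2: eliminating the multiplier.** By (6), $\alpha:=\alpha_K=\rho'\lambda_K/(\lambda_K+\mu)$, so $0<\alpha\le\min\{1,\rho'\}$. The equations for $k<K$ give $\mu\sqrt{1-\alpha^2}\le r(\lambda_K+\mu)\alpha$. Equivalently,

$$
(1-\alpha/\rho')\sqrt{1-\alpha^2}\le r\alpha. \tag{7}
$$

**Step 3: the two bounds.** Write $\alpha=(1-t)\min\{1,\rho'\}$ with $0\le t<1$. Both $1-\alpha/\rho'$ and $1-\alpha^2$ are at least $t$, so (7) gives $t\le r^{2/3}$. The first claim follows from $\varepsilon+(4\varepsilon/3)^{2/3}\le2\varepsilon^{2/3}$.

If $\rho\ge2$, then $\rho'\ge3/2$, and (7) gives $\sqrt{1-\alpha^2}\le4\varepsilon\alpha$. Hence $\alpha\ge(1+16\varepsilon^2)^{-1/2}\ge1-8\varepsilon^2$. ∎

*Remark.* If the constant vector is omitted from $\mathcal V^K$, the multiplier may be negative. For $-\lambda_K<\mu<0$, equation (6) gives $\alpha>\rho'$. For $\mu<-\lambda_K$, it gives $\sqrt{1-\alpha^2}\le r|\alpha|$. The lower bounds of Theorem 4.1 therefore hold for $|\alpha|$ under that convention too.

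### Proof of Theorem 4.2

**Step 1: the noise coordinates are large.** Fix $2\le k<K$, and let $s_\pm^2$ be the variances of the entries of $\sqrt n\,\mathbf v_k$ within the classes. Their total variance is one, so $s_+^2+s_-^2+(\mathbb E\xi_k)^2\ge1$. At most half of each class is sampled, so $\operatorname{Var}\xi_k\ge(s_+^2+s_-^2)/m$. Thus $\mathbb E\xi_k^2\ge1/m$.

Hoeffding's comparison and (1) give the moment bound

$$
\|\xi_k\|_4\le|\mathbb E\xi_k|+CB/\sqrt m\le C'B\|\xi_k\|_2 .
$$

By Minkowski's inequality, $Y=\sum_{2\le k<K}\xi_k^2$ satisfies $\|Y\|_2\le(C'B)^2\,\mathbb EY$. By Paley–Zygmund, $Y\ge(K-2)/(2m)$ with probability at least $c/B^4$.

**Step 2: the minimizer retains this noise.** For every $w\in\mathcal W$, we have $|c_k-\xi_k|\le2B/m\le(8m)^{-1/2}$. On the event of Step 1, this gives $\sum_{2\le k<K}c_k^2\ge(K-2)/(8m)$.

Since $0<\lambda_k+\mu\le\lambda_K+\mu$ for $2\le k\le K$, equation (6) and $\sum_k\alpha_k^2\le1$ imply

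$$
\alpha_K^2\le\frac{c_K^2}{c_K^2+\sum_{2\le k<K}c_k^2}.
$$

The theorem follows from $|c_K|\le2B$. ∎

## B Proof of Theorem 4.4

We first prove the optimality certificate and two auxiliary lemmas. We use throughout that $e^{-tL}$ is a stochastic matrix. In particular, $G=\int_0^\infty e^{-\mu t}e^{-tL}\,dt$ has nonnegative entries and row sums $1/\mu$.

**Proof of Lemma 3.2.** For $i\in\mathcal L$, the fixed-point equation gives $y_iv_i^\mu\ge\frac58Q_{ii}-\zeta$. Hence $y_iv_i^\mu\ge-1/20$ and $Q_{ii}\le1.68$. As $Q$ is symmetric, its row sums give $\|Q\|\le1.73$.

Let $\mathbf v=\mathbf v^\mu+\mathbf u$ be a unit vector. For $i\in\mathcal P$ and $j\in\mathcal N$, put $z=v_i^\mu-v_j^\mu\ge-1/10$ and $z'=v_i-v_j\ge-\sqrt2$. We have $\sigma''(x)=-\sigma'(x)\tanh(x/2)\le\max\{-x,0\}/8$. Taylor's formula therefore gives

$$
\sigma(z')-\sigma(z)-\sigma'(z)(z'-z)\le\frac{(z'-z)^2}8\int_0^1(1-t)\Big(\frac{1-t}{10}+\sqrt2\,t\Big)dt\le0.034\,(z'-z)^2 .
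$$

Let $H=L+\mu I$, so that $2H\mathbf v^\mu=\gamma\nabla A(\mathbf v^\mu)$. Using (4) and $\|\mathbf u_{\mathcal L}\|^2\le\|G_{\mathcal L\mathcal L}\|\,\mathbf u^TH\mathbf u$, we obtain

$$
\begin{aligned}
J(\mathbf v)-J(\mathbf v^\mu)&=\mathbf u^TH\mathbf u-\gamma\big[A(\mathbf v)-A(\mathbf v^\mu)-\nabla A(\mathbf v^\mu)^T\mathbf u\big]\\
&\ge(1-16\cdot0.034\,\|Q\|)\,\mathbf u^TH\mathbf u\ \ge\ 0.05\,\mathbf u^TH\mathbf u .
\end{aligned}
$$

This is positive unless $\mathbf u=\mathbf 0$. ∎

Let $p_t(x,z)$ be the Neumann heat kernel of $\mathcal M$ with respect to $\nu$. Take independent points $X,X_1,\dots,X_m$, with $X\sim\nu$. Half of the $X_i$ are uniform on $\mathcal M^+=\{\theta>0\}$ and have $y_i=1$. The others are uniform on $\{\theta<0\}$ and have $y_i=-1$. Define

$$
g(x,z)=\int_0^\infty e^{-\mu t}p_t(x,z)\,dt,\qquad U_w(x)=\sum_{i=1}^mw_iy_i\,g(x,X_i).
$$

**Lemma B.1.** *Assume (A1)–(A3), and let $\mu_n\to\mu>0$ be deterministic. Let $\mathbf v$ be a positive multiple of $(L+\mu_nI)^{-1}\mathbf b_w$, where $w\in\mathcal W$ may depend on the labeled set. Then every limit point of $\mathbb E\,\mathrm{err}(\mathbf v)$ lies between*

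$$
\Pr\Big(\max_{w\in\mathcal W}y(X)U_w(X)<0\Big)\quad\text{and}\quad\Pr\Big(\min_{w\in\mathcal W}y(X)U_w(X)\le0\Big).
$$

*The same holds for the pseudoinverse $L^+$, with $g=\int_0^\infty(p_t-1)\,dt$.*

*Proof.* Write $G=(L+\mu_nI)^{-1}$. Let $j$ be a uniform unlabeled node, and list the labeled nodes $i_1,\dots,i_m$ in random order within each class. By (A1), their positions converge jointly in law to $(X,X_1,\dots,X_m)$. Each pair $(j,i_l)$ takes any given value with probability at most $C/n^2$.

Fix $t_0>0$ and an integer $M$. Times $t\le t_0$ contribute a nonnegative matrix to $G$, with row sums at most $t_0$. Their contribution to $nG_{ji_l}$ thus has mean at most $Ct_0$. The rest of $G$ is

$$
\sum_k\frac{e^{-t_0(\lambda_k+\mu_n)}}{\lambda_k+\mu_n}\mathbf v_k\mathbf v_k^T .
$$

The terms $k>M$ contribute to $nG_{ji_l}$ a variable whose second moment is at most $C$ times their squared Frobenius norm. This is at most $C\mu_n^{-2}e^{-t_0\lambda_M}\operatorname{tr}e^{-t_0L}$. Along a subsequence from (A2), the contribution of the terms $k\le M$ differs by $o(1)$ in mean square from the corresponding continuous kernel evaluated at $(\mathbf x_j,\mathbf x_{i_l})$. The same two truncation estimates hold for $g$.

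Let $n\to\infty$, then $M\to\infty$ using (A3), and finally $t_0\to0$. We obtain

$$
\big(y_j,(nG_{ji_l})_{l\le m}\big)\ \Rightarrow\ \big(y(X),(g(X,X_l))_{l\le m}\big).
$$

The limit does not depend on the subsequence. The maximum and minimum over the compact set $\mathcal W$ are continuous functions of this vector, so the portmanteau theorem gives the claim.

For $L^+$, subtract the constant mode from $e^{-tL}$. The short-time part then has absolute row sums at most $2t_0$, and $\lambda_2$ replaces $\mu_n$ in the tail estimate. ∎

**Lemma B.2.** *Let $Z(t)=\sum_ke^{-t\Lambda_k}$ and $N(\mu)=\#\{k:\Lambda_k<\mu\}$. For all $t,\mu>0$,*

$$
Z(t)\le C_0N(\mu)\max\{1,(\mu t)^{-d/2}\},
$$

*where $C_0$ depends only on $\mathcal M^{(2)}$ up to dilation. Under the curvature condition of Theorem 4.4, one can take $C_0=2d^{d/2}$.*

*Proof.* Let $Z_i,N_i,d_i$ refer to the interval for $i=1$ and to $\mathcal M^{(2)}$ for $i=2$. Weyl's law gives $N_i(\mu)\asymp1+\mu^{d_i/2}$, and hence $Z_i(t)\le C(1+t^{-d_i/2})$. Consequently,

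$$
Z_i(t)\le CN_i(\mu/2)\max\{1,(\mu t)^{-d_i/2}\}\qquad\text{for all }t,\mu>0 .
$$

This statement is invariant under dilation. Multiply the two bounds, using $Z=Z_1Z_2$ and $N_1(\mu/2)N_2(\mu/2)\le N(\mu)$.

For the second claim we use the Li–Yau inequality [17, Theorem 1.1]. On a compact $d'$-manifold with nonnegative Ricci curvature and convex or empty boundary, a positive Neumann solution of the heat equation satisfies $|\nabla u|^2/u^2-\partial_tu/u\le d'/(2t)$.

Apply this to the heat kernel of each factor and integrate over the diagonal. Adding the logarithmic derivatives of the factors' traces gives $-Z'(t)\le\frac d{2t}Z(t)$. At $t_*=d/\mu$, this yields

$$
\mu\sum_{\Lambda_k\ge\mu}e^{-t_*\Lambda_k}\le-Z'(t_*)\le\frac\mu2Z(t_*),
$$

so $Z(t_*)\le2N(\mu)$. The claim follows because $Z(t)$ is nonincreasing and $t^{d/2}Z(t)$ is nondecreasing. ∎

We now prove the theorem in four steps.

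**Step 1: global optimality.** This step applies to any deterministic shifts with a positive finite limit. The row sums of $G$ give $\mathbb E\sum_{i\ne j\in\mathcal L}G_{ij}=O(1/n)$.

Put $f_i=\sin(\pi\theta_i/2)/\sqrt n$, and fix $M$ with $\Lambda_M>\pi^2/4$. By (A2), $\|P_M\mathbf f-\mathbf f\|\to0$ and $\|(L+\mu I)P_M\mathbf f\|\le C$. By Cauchy–Schwarz, every $w\in\mathcal W$ satisfies

$$
C\sqrt n\,\|G\mathbf b_w\|\ge\sqrt n\,(P_M\mathbf f)^T\mathbf b_w\ge\frac58\sum_{i\in\mathcal L}|\sin(\pi\theta_i/2)|-\sqrt n\sum_{i\in\mathcal L}|(P_M\mathbf f-\mathbf f)_i| .
$$

The first term on the right converges in law to an almost surely positive variable. The second has expectation tending to zero. Hence $\zeta=O_P(n^{-1/2})$, and Lemma 3.2 applies with probability tending to one.

**Step 2: the signal.** From now on, $\mu=\Lambda_k\ge\pi^2/4$ is the limiting shift. The function $h(x)=\mu\int g(x,z)y(z)\,d\nu(z)$ depends only on $\theta$. It is odd and solves $\mu h-h''=\mu\operatorname{sign}\theta$ with Neumann conditions. Thus

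$$
h(\theta)=1-\frac{\cosh(\sqrt\mu(1-\theta))}{\cosh\sqrt\mu},\qquad0\le\theta\le1. \tag{8}
$$

This function is concave, with $h(0)=0$ and $h(1)\ge1-1/\cosh(\pi/2)>1/2$. Therefore $y(x)h(x)\ge|\theta|/2$.

**Step 3: the noise.** Let $q=C_0k/m$. We may assume $q\le1$. For $\tau\in[0,1]$, write $\mu g=g_1+g_2$, where $g_1$ collects the times $t\le\tau/\mu$. We control $g_1$ by a first moment and $g_2$ by a second moment. Both kernels are nonnegative, and the semigroup property gives

$$
\int g_1(x,z)\,d\nu(z)\le\tau,\qquad \int g_2(x,z)^2\,d\nu(z)\le\int_\tau^\infty te^{-t}p_{t/\mu}(x,x)\,dt .
$$

Since $\sum_i(1-w_i)\le1$, every $w\in\mathcal W$ satisfies $|\frac\mu mU_w(X)-h(X)|\le S_1+S_2$, where

$$
S_1=\tau+\frac1m\sum_ig_1(X,X_i),
$$

$$
S_2=\Big|\frac1m\sum_iy_ig_2(X,X_i)-\int g_2(X,z)y(z)\,d\nu(z)\Big|+\frac1m\Big(\sum_ig_2(X,X_i)^2\Big)^{1/2}.
$$

The $X_i$ are independent and their laws average to $\nu$. Hence $\mathbb E[S_1\mid X]\le2\tau$ and $\mathbb E[S_2^2\mid X]\le\frac4m\int g_2(X,z)^2\,d\nu(z)$.

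The squared eigenfunctions of the interval are at most $2$, so $\mathbb E[p_t(X,X)\mid\theta]\le2Z(t)$. Lemma B.2 and $N(\mu)\le k$ now give

$$
\mathbb E[S_2^2\mid\theta]\le8qF(\tau),\qquad F(\tau)=1+\int_\tau^1t^{1-d/2}\,dt .
$$

**Step 4: integrating across the class boundary.** An error for any $w\in\mathcal W$ requires $S_1\ge|\theta|/4$ or $S_2\ge|\theta|/4$. Given $\theta$, its probability is at most

$$
\min\Big\{1,\ \frac{8\tau}{|\theta|}+\frac{128\,qF(\tau)}{\theta^2}\Big\}. \tag{9}
$$

Here $|\theta|$ is uniform on $[0,1]$, and $\tau$ may depend on $\theta$.

- For $d\le3$, take $\tau=0$. Then $F\le3$, and (9) integrates to at most $C\sqrt q$.
- For $d=4$, take $\tau=q$. Then $F=\log(e/q)$, and the integral is at most $C\sqrt{q\log(e/q)}$.
- For $d\ge5$, we have $F(\tau)\le3\tau^{2-d/2}$. When $|\theta|\ge q^{2/d}$, take $\tau=(q/|\theta|)^{2/(d-2)}$, which bounds (9) by $C(q^{2/d}/|\theta|)^{d/(d-2)}$. For smaller $|\theta|$, use the bound $1$. The integral is at most $Cd\,q^{2/d}$.

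Lemma B.1 completes the proof. ∎

## C Proofs of Theorem 4.5 and Proposition 4.6

The following auxiliary lemma shows that the sigmoid weights cannot cancel the sampling noise.

**Lemma C.1.** *Let $a_1,\dots,a_m$ be real numbers with mean $\bar a$, and put $V=\sum_i(a_i-\bar a)^2$. Let $y$ be a uniformly random balanced sign vector, and define $\mathcal W$ from its two classes. With probability at least $1/640$,*

$$
\max_{w\in\mathcal W}\sum_iw_iy_ia_i\le-\sqrt V/7 .
$$

*Proof.* The variable $S=\sum_iy_ia_i=2\sum_{y_i=1}(a_i-\bar a)$ is symmetric, and $\mathbb ES^2=Vm/(m-1)$. Hoeffding's comparison gives $\mathbb ES^4\le16(V^2/2+3V^2/4)=20V^2$. By Paley–Zygmund and symmetry, $\Pr(S\le-\sqrt{3V/4})\ge1/640$.

The two classes lose equal total weight, at most $1/2$ each. The weights therefore change $S$ by at most $\frac12(\max_ia_i-\min_ia_i)\le\sqrt{V/2}$. Finally, $\sqrt{3/4}-\sqrt{1/2}>1/7$. ∎

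### Proof of Theorem 4.5

All constants in this proof depend only on $d$.

**Step 1: scales and kernel estimates.** Let $\ell_j$ be the sides of $\mathcal M^{(2)}$. The number $K-1$ counts nonnegative integer vectors with $\sum_jk_j^2/\ell_j^2<1/4$. Hence $c\operatorname{vol}\mathcal M\le K\le\operatorname{vol}\mathcal M$. Define the label intensity $\beta=m/\operatorname{vol}\mathcal M$ and the spacing $s=\beta^{-1/d}$. For large $C_d$ we have $s\le1$. Note that $\psi_d(1/\beta)\le Cs$.

Let $q_t=p_t/\operatorname{vol}\mathcal M$. By the method of images, $q_t(x,\cdot)$ is the density of $N(x,2tI)$ after folding into the box. The folding map is $1$-Lipschitz and fixes $x$. The image sum gives

$$
q_t(x,z)\ge(4\pi t)^{-d/2}e^{-|x-z|^2/(4t)}\qquad(t>0), \tag{10}
$$

$$
q_t(x,z)\le Ct^{-d/2}e^{-|x-z|^2/(8t)},\qquad|\nabla_zq_t(x,z)|\le Ct^{-(d+1)/2}\qquad(t\le1). \tag{11}
$$

We also have

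$$
\int_1^\infty|\nabla_zq_t(x,z)|\,dt\le C. \tag{12}
$$

To prove (12), observe that on an interval the quantity $\sup_{x,z}\int_0^\infty|\partial_zq_t|\,dt$ is invariant under scaling. On the unit interval it is finite. Indeed, an image at distance $r$ contributes at most $Ce^{-r^2/8}$ over $t\le1$, and the differentiated cosine series decays exponentially for $t\ge1$. The kernel of the box is a product of interval kernels, each bounded by $C$ for $t\ge1$. This gives (12).

Fix $x=(\theta,\omega)$ with $0<\theta\le c_*\psi_d(1/\beta)$, where $c_*$ is a small constant. Put $\Gamma(z)=\int_0^\infty e^{-\mu t}q_t(x,z)\,dt$. We will show that

$$
\Pr\Big(\max_{w\in\mathcal W}\sum_iw_iy_i\Gamma(X_i)<0\Big)\ge c. \tag{13}
$$

Since $1/\beta\ge K/m$, integration over $x$ and Lemma B.1 then prove the theorem.

**Step 2: large shifts, $\mu\ge s^{-2}$.** For small $c_*$ we have $\theta\le s/2$. The negative points within distance $s$ of $x$ then occupy volume at least $cs^d$. With probability at least $c$, this region contains a labeled point $z$. Integrating (10) over $[s/\sqrt\mu,\,2s/\sqrt\mu]$ gives

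$$
\Gamma(z)\ge cs^{2-d}e^{-3s\sqrt\mu}.
$$

Each coordinate of the unfolded Gaussian displacement, at an independent exponential time of rate $\mu$, has density $\frac12\sqrt\mu\,e^{-\sqrt\mu|t|}$. Thus, for $R\ge1$,

$$
\beta\int_{|z-x|>Rs}\Gamma(z)\,dz\le d\,s^{2-d}e^{-Rs\sqrt{\mu/d}} .
$$

If $m\ge CR^d$, the ball of radius $Rs$ about $x$ covers at most half of $\mathcal M^+$. It contains no positive label with probability at least $e^{-CR^d}$. Given this event, Markov's inequality shows that

$$
\sum_{y_i=1}\Gamma(X_i)\le4d\,s^{2-d}e^{-Rs\sqrt{\mu/d}}
$$

with probability at least $1/2$. Because $s\sqrt\mu\ge1$, a large constant $R$ makes this smaller than $\frac58\Gamma(z)$. The two classes are sampled independently, so (13) follows.

**Step 3: reflection, for $\mu<s^{-2}$.** Put $r_0=\min\{1,\mu^{-1/2}\}\ge s$. Let $\Gamma_e$ and $\Gamma_o$ be the even and odd parts of $\Gamma$ in the first coordinate. On $\mathcal M^+$, the odd part of $q_t$ is half of the heat kernel with a Dirichlet condition at $\theta=0$. Hence $\Gamma_o\ge0$ there.

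Let $X_i'$ be $X_i$ reflected into $\mathcal M^+$. These points are independent and uniform, and

$$
\sum_iw_iy_i\Gamma(X_i)\le\sum_iw_iy_i\Gamma_e(X_i')+\sum_i\Gamma_o(X_i'). \tag{14}
$$

Formula (8) holds for every $\mu>0$ and gives

$$
\mathbb E\sum_i\Gamma_o(X_i')=\frac{\beta h(\theta)}\mu\le\beta\theta\,\frac{\tanh\sqrt\mu}{\sqrt\mu}\le\beta\theta r_0. \tag{15}
$$

Given the unordered set of reflected points, their signs form a uniform balanced vector. Thus Lemma C.1 applies with $a_i=\Gamma_e(X_i')$. It remains to bound the corresponding $V$ from below.

**Step 4: variation at each scale.** Let $E_r=\{z\in\mathcal M^+:r/2<|z-(0,\omega)|\le r\}$. We claim that there is a constant $a\in(0,1/4)$ such that, if $\theta\le as$ and $s\le r\le r_0$,

$$
\Gamma_e(z)-\Gamma_e(z')\ge r^{2-d}\qquad\text{for }z\in E_{ar},\ z'\in E_r. \tag{16}
$$

We have $|z-x|\le2ar$ and $|z'-x|\ge r/4$. Since $\mu r^2\le1$, estimate (10) shows that times in $[a^2r^2,r^2]$ contribute at least $cr^{2-d}\log(1/a)$ to $\Gamma(z)$. By (11), times $t\le r^2$ contribute at most $Cr^{2-d}$ to $\Gamma(z')$. By (11) and (12), the contribution of times $t>r^2$ is $Cr^{1-d}$-Lipschitz, and $|z-z'|\le2r$. Therefore

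$$
\Gamma(z)-\Gamma(z')\ge(c\log(1/a)-C)\,r^{2-d}.
$$

The same estimates hold for the reflections of $z$ and $z'$. A small $a$ gives (16), and a small $c_*$ ensures $\theta\le as$.

Let $\mathcal R=\{r_0a^{2j}:j\ge0\}\cap[s,r_0]$. The sets $E_r,E_{ar}$ for $r\in\mathcal R$ are disjoint and have volume at least $cr^d$. Let $Y_r$ be the minimum of $\beta r^d$ and the numbers of reflected points in $E_r$ and in $E_{ar}$.

Counting only positive labels in one set and only negative labels in the other gives independent binomials with means at least $c\beta r^d\ge c$. Paley–Zygmund then yields $\mathbb EY_r\ge c\beta r^d$. Pairing points of the two sets and using (16), we get

$$
V\ge\frac12\sum_{r\in\mathcal R}Y_r\,r^{4-2d}.
$$

The sum is at most $\Sigma:=\beta\sum_{r\in\mathcal R}r^{4-d}$ and has mean at least $c\Sigma$. Hence $\Pr(V\ge c_1\Sigma)\ge c_1$ for some $c_1>0$.

**Step 5: comparing noise with signal.** We claim that $\sqrt\Sigma/(\beta r_0)\ge c\,\psi_d(1/\beta)$.

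- For $d\le3$, the largest scale gives $\Sigma\ge\beta r_0^2$.
- For $d=4$, counting scales gives $\Sigma\ge c\beta\log(er_0/s)\ge c\beta r_0^2\log(e/s)$.
- For $d\ge5$, the smallest scale gives $\Sigma\ge c\beta s^{4-d}=c\beta^2s^4$.

This proves the claim. By (15) and Markov's inequality, a small $c_*$ now ensures that $\sum_i\Gamma_o(X_i')<\sqrt{c_1\Sigma}/7$ with probability at least $1-c_1/2$. Lemma C.1 and (14) give (13), with constant $c_1/1280$. ∎

### Proof of Proposition 4.6

The weighted normalization changes $n\mathbf u$ from its mean-zero version by the constant $-\sum_{i\in\mathcal L}y_i(L^+(\mathbf a-\mathbf 1))_i/\bar a$, where $\bar a=\frac1n\sum_ia_i\to1$. Its second moment is at most $Cm^2\lambda_2^{-2}\|\mathbf a-\mathbf 1\|^2/n$, which tends to zero. It therefore does not affect the limit in Lemma B.1.

Fix $x=(\theta,\omega)$ with $\theta>0$ and $\omega\le\ell/4$. The limiting kernel is $\Gamma(z)=\sum_{k\ge2}\phi_k(x)\phi_k(z)/\Lambda_k$. As in Step 3 above, the limiting score equals

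$$
S+\sum_i\Gamma_o(X_i'),\qquad S=\sum_iy_i\Gamma_e(X_i'),
$$

with $\Gamma_o\ge0$ on $\mathcal M^+$. Solving $-h''=\operatorname{sign}\theta$ with Neumann conditions gives $\mathbb E\,\Gamma_o(X_i')=\theta-\theta^2/2$.

The eigenfunctions are products of cosines, bounded by $2$. Their eigenvalues satisfy $\pi^2(j^2/4+k^2/\ell^2)\ge\pi^2(j^2+k^2)/\ell^2$. The mode $(j,k)=(0,1)$ gives $\|\Gamma_e\|_{L^2(\nu)}\ge\ell^2/\pi^2$. The Hausdorff–Young inequality gives

$$
\|\Gamma_e\|_{L^4(\nu)}\le C\ell^2\Big(\sum_{(j,k)\ne(0,0)}(j^2+k^2)^{-4/3}\Big)^{3/4}\le C\ell^2 .
$$

The variable $S$ is symmetric and is a sum of independent centered terms. Thus $\mathbb ES^2\ge cm\ell^4$ and $\mathbb ES^4\le Cm^2\ell^8$. By Paley–Zygmund, $\Pr(S\le-c\sqrt m\,\ell^2)\ge c$.

The odd term has mean at most $m\theta$. By Markov's inequality, the score is negative with probability at least $c/2$ whenever $\theta\le c'\min\{1,\ell^2/\sqrt m\}$. Integrating over $x$ and using $K\le2\ell$ finishes the proof. ∎

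## D Proof of Lemma 4.3

Assumption (A1) follows from the law of large numbers. Write $\epsilon=\epsilon_n$, and normalize the weights as $c_0n^{-1}\epsilon^{-d-2}\exp(-\|\mathbf x_i-\mathbf x_j\|^2/\epsilon^2)$.

For (A2) we use [16, Theorem 1.2]. It applies to uniform samples from a bounded connected Lipschitz domain and to the Gaussian kernel. It requires $\epsilon\to0$, with $\epsilon\gg(\log n)^{3/4}n^{-1/2}$ for $d=2$ and $\epsilon\gg(\log n/n)^{1/d}$ for $d\ge3$. For the appropriate $c_0$, it states that almost surely each eigenvalue converges to its Neumann counterpart. It also states that the normalized eigenvectors are precompact in the transport metric $TL^2$, with corresponding unit eigenfunctions as limit points.

Our eigenfunctions are smooth up to the boundary, so this is the convergence required in (A2); see [16, Remark 1.3]. Orthogonality passes to the limit, and a diagonal subsequence gives an eigenbasis.

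For (A3) we compare with a grid, in the spirit of the discretization arguments in [20]. A convex body is a bi-Lipschitz image of a cube. Divide the cube into $q^d$ equal cells, with $q\asymp1/\epsilon$ chosen so that the image of any two adjacent cells has diameter at most $\epsilon$. By Chernoff's bound and Borel–Cantelli, almost surely all cell images contain order $n\epsilon^d$ points for large $n$.

For a vector $\mathbf f$, let $\bar{\mathbf f}$ replace each entry by its cell average. Keeping only edges within a cell or between adjacent cells $E\sim E'$, we get

$$
\mathbf f^TL\mathbf f\ge c\epsilon^{-2}\Big(\|\mathbf f-\bar{\mathbf f}\|^2+n\epsilon^d\sum_{E\sim E'}(\bar f_E-\bar f_{E'})^2\Big).
$$

The right side is block diagonal for the orthogonal decomposition $\mathbf f=(\mathbf f-\bar{\mathbf f})+\bar{\mathbf f}$, and $\|\bar{\mathbf f}\|^2\le Cn\epsilon^d\sum_E\bar f_E^2$. The eigenvalues of the grid are

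$$
\sum_{l=1}^d4\sin^2\frac{\pi k_l}{2q}\ge\frac{4|\mathbf k|^2}{q^2},\qquad\mathbf k\in\{0,\dots,q-1\}^d .
$$

The min–max principle now gives

$$
\operatorname{tr}e^{-tL}\le\sum_{\mathbf k\in\mathbb N_0^d}e^{-ct|\mathbf k|^2}+ne^{-ct/\epsilon^2},
$$

which is bounded in $n$ because $\epsilon=n^{-b}$. ∎
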